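# Joint Embedding–Reward Updates Pay a Logarithmic Agreement Cost and Solve the Log-Odds Game

Claude

*Autonomous unpublished manuscript*

## Abstract

A scalar reward cannot fit cyclic preferences. Dong, Yu and Poupart measure the misfit visible through an embedding by the *agreement cost*. They also study a loop that refits the reward on the current policy and then tilts the policy by it, and they find that the cost can move either way from one round to the next. We determine what happens over many rounds, for finitely many responses and exact fits. For arbitrary preferences, every constant step size, every prescribed sequence of embeddings and almost every initial policy, the agreement costs of the first $T$ rounds sum to $O(\log T)$. Each adaptive change of embedding adds at most $O(\log T)$. The reason is that the agreement cost bounds from below the rate at which the update expands volume. The bound also identifies the aggregation rule that the loop implements. If there are no ties and the embedding eventually stops changing, the average policy converges to the set of maximal lotteries of the *log-odds* matrix, which can differ from those targeted by Nash learning. Unmodified Bradley–Terry refitting therefore selects a Condorcet winner whenever one exists, and its average policy meets the optimal welfare guarantee of Nash learning.

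## 1 Introduction

Does a reward model that is refitted on its own policy's responses keep paying for Condorcet cycles forever? Dong, Yu and Poupart (2026) split the excess loss of a reward $r=g\circ\phi$ into two parts. The embedding loss comes from distinctions that $\phi$ erases. The agreement cost comes from comparisons that $\phi$ keeps but no scalar can fit. They then consider joint updates, in which the reward is refitted and the policy is tilted in every round. They write the one-round changes of their error terms as covariances of uncontrolled sign, and note that the reward is constant on the data at every fixed point. This leaves the long run open.

There is a reason to expect the cost to persist. The annotators never change, so their cycles remain. A policy that balances a cycle is a fixed point, and it pays the same positive cost in every round.

Our first result shows that such policies are exceptional. From almost every initial policy, the total agreement cost of $T$ rounds is $O(\log T)$. This holds for every step size, and even if the embedding follows an arbitrary prescribed schedule. In logit coordinates the update is a diffeomorphism, and its log-Jacobian is at least a constant times the agreement cost. Logits move at bounded speed, so volumes can grow only polynomially. The accumulated cost can therefore grow only logarithmically.

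Our second result describes the policy that avoids the cost. It spends nearly all rounds concentrated on a single embedding cell, and in the absence of a Condorcet winner it keeps moving between cells. The shares of time approach the equilibria of the symmetric zero-sum game whose payoffs are the pairwise log-odds. This is the matrix whose cycle sums obstruct a scalar fit in the static theory. No single reward in the sequence can represent the matrix, but the sequence solves its game.

We deduce a criterion for convergence of the policy itself, a formula for the long-run excess loss, and a welfare guarantee with the minimax-optimal constant. Calculations on a three-cycle then show which hypotheses of the first result cannot be dropped.

## 2 Related Work

**Alignment and Social Choice.** One Bradley–Terry fit ranks responses by Borda score (Siththaranjan et al., 2024). Nash learning targets the maximal lottery of the win margins (Munos et al., 2024), and self-play with win rates as rewards reaches it by a regret argument (Swamy et al., 2024). That argument uses rewards that are linear in the policy, which Bradley–Terry fits are not.

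Maximal lotteries of transformed margins are due to Fishburn (1984); see also Brandl et al. (2022). Zhang et al. (2025) optimize log-odds payoffs using a pairwise preference model, and Shi et al. (2025) show that the log-odds game is Condorcet and Smith consistent. In those works the game is an objective chosen by the designer. Here it arises from scalar reward fitting. Gölz et al. (2025) show that Nash learning has optimal distortion and that one-shot RLHF does not. Our welfare bound adapts their linearization lemma to log-odds.

**Iterated Alignment and Volume Expansion.** Apart from Dong et al. (2026), the closest analysis of the loop is by Chen et al. (2026). They study iterated IPO, with a parallel treatment of DPO. They prove instability on a symmetric three-cycle, convergence when a fixed reference makes the update a contraction, and collapse under strongly transitive preferences. We know of no published description of the long-run behavior of unanchored Bradley–Terry refitting under general preferences.

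The idea of comparing volume expansion with a polynomially growing bounding box is due to Cheung and Piliouras (2019, 2020). For multiplicative weights in zero-sum games with small steps, they show that a dense set of starting points leads repeatedly to nearly pure play. Bailey et al. (2021) prove concentration on pure strategies for a stochastic variant. Our update is defined implicitly by a misspecified likelihood. We show that it too expands volume, at every step size and for every embedding, and we turn this into a cumulative bound along almost every trajectory.

## 3 The Iterated RLHF Pipeline

We use the population model of Dong et al. (2026), with one prompt and a finite set $\mathcal Y=\{y_1,\dots,y_m\}$ of $m\ge2$ responses. With prompt-indexed score heads, the results apply to each prompt separately.

**Preference Model.** Let $F(t)=1/(1+e^{-t})$. Annotators with utilities $u_1,\dots,u_n$ induce the pooled win probability
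$$\bar p(y,y')=\frac1n\sum_{i=1}^n F\big(u_i(y)-u_i(y')\big).$$
Except in Corollary 5.3, we use only that $\bar p\in(0,1)$ and $\bar p(y,y')+\bar p(y',y)=1$. Fix $M\ge1$ with $|F^{-1}(\bar p)|\le M$, and put
$$\Lambda=(m-1)M,\qquad c_*=\frac{4(1+\Lambda)}{F(-M)^2}.$$

**Reward Learning.** A reward has the form $r=g\circ\phi$ with an unrestricted head $g$. An embedding thus matters only through its level sets, which we call *cells*, and we identify it with this partition of $\mathcal Y$. For a full-support policy $\mu$ and cells $a,b$, define
$$q_a=\mu(a),\qquad P_{ab}=\mathbb E_{\mu\otimes\mu}\big[\bar p(y,y')\mid y\in a,\ y'\in b\big],\qquad W_{ab}=F^{-1}(P_{ab}).$$
Here $P$ is the embedding-induced win probability, written $\tilde p_\phi$ by Dong et al., and $W$ is the skew-symmetric *log-odds matrix*. The fitted reward $r_\phi(\mu)$ has cell scores $g_a$ that minimize the cross-entropy
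$$\sum_{a,b}q_aq_b\,\ell_{P_{ab}}(g_a-g_b),\qquad \ell_p(t)=-p\log F(t)-(1-p)\log F(-t).$$
By Proposition 4.1 of Dong et al., its excess loss is $\mathcal E_{\rm emb}+\mathcal E_{\rm agr}$, where
$$\mathcal E_{\rm emb}=\mathbb E_{\mu\otimes\mu}\,\mathrm{KL}(\bar p\,\|\,\tilde p_\phi),\qquad \mathcal E_{\rm agr}=\sum_{a,b}q_aq_b\,\mathrm{KL}\big(P_{ab}\,\|\,F(g_a-g_b)\big).$$
We also use the squared version of the agreement cost,
$$D=\sum_{a,b}q_aq_b\big(P_{ab}-F(g_a-g_b)\big)^2.$$

**Joint Updates.** Given a step size $\beta>0$ and a *schedule* of embeddings $\phi_0,\phi_1,\dots$, the loop is
$$r_t=r_{\phi_t}(\mu_t),\qquad \mu_{t+1}(y)\propto\mu_t(y)\,e^{\beta r_t(y)}.$$
Write $\mathcal E_t$ and $D_t$ for $\mathcal E_{\rm agr}$ and $D$ in round $t$. With an injective embedding, the loop is also exact on-policy DPO (Rafailov et al., 2023) with the previous iterate as reference.

In the logits $\theta=\log\mu$, taken modulo constants, one round is the map
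$$\Psi_\phi(\theta)=\theta+\beta\,r_\phi(\theta).$$
We identify logits and rewards with points of $\mathbb R^{m-1}$ by setting their value at $y_m$ to zero. "Almost every" refers to Lebesgue measure on this space, or equivalently on the simplex.

## 4 The Cumulative Agreement Cost

This section answers the following question.

> *How much agreement cost does the loop pay in total?*

The simplest cycle already shows the mechanism.

**Example 4.1.** Let $m=3$, let $\phi$ be injective, and let
$$\bar p(y_1,y_2)=\bar p(y_2,y_3)=\bar p(y_3,y_1)=\tfrac12+h.$$
At the uniform policy the fitted reward is constant. This policy never moves, and it has $D=\frac23h^2$ in every round. The derivative of $r_\phi$ there is a quarter turn scaled by $4h/\sqrt3$ (Appendix C). Nearby areas therefore grow by the factor $1+\frac{16}3\beta^2h^2=1+8\beta^2D$ per round. The misfit that the policy pays is also what pushes its neighbors away.

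Let $s_T$ count the rounds $1\le t<T$ with $\phi_t\ne\phi_{t-1}$.

**Theorem 4.2.** *Fix any $\bar p$ and any $\beta>0$.*

1. *For every schedule and almost every $\mu_0$,*
$$\limsup_{T\to\infty}\frac1{\log T}\sum_{t<T}\mathcal E_t\le\frac{(m+1)\,c_*}{\log(1+8\beta^2)}.$$
2. *For almost every $\mu_0$ there is a constant $C$ such that, for all schedules and all $T\ge2$,*
$$\sum_{t<T}\mathcal E_t\le C\Big(\log T+s_T\log\frac{eT}{s_T}\Big),$$
*where the last term is zero if $s_T=0$.*

Part 2 holds for all schedules at once, so the embeddings may be chosen by any rule that observes the policy. The average agreement cost tends to zero whenever $s_T=o(T)$. Proofs for this section are in Appendix A.

**Remark 4.3 (Joint training over nested embeddings).** Suppose each round minimizes the loss jointly over the head and a nested family of embeddings, as in Assumption 4.1 of Dong et al. Let $\phi^*$ be the finest member. Then $r_t=r_{\phi^*}(\mu_t)$, so the trajectory is that of the constant schedule $\phi^*$. By convexity of $\mathrm{KL}$ in its first argument, the chosen embedding has agreement cost at most that of $\phi^*$. Hence part 1 applies however often the chosen embedding changes.

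**Remark 4.4 (Cycle probabilities).** Suppose three cells form a Condorcet cycle of $P$ with margin $\delta$. Score differences sum to zero around the cycle, so one pair has $|P_{ab}-F(g_a-g_b)|\ge\delta$. The probability of sampling such a triple in round $t$ is therefore at most $3D_t/\delta^2$. By Lemma 4.5 below, these probabilities obey the same cumulative bounds, up to a constant factor.

### 4.1 Agreement Cost Expands Volume

We first need the fit to stay bounded as the policy approaches the boundary of the simplex.

**Lemma 4.5.** *The fitted reward is unique modulo constants and smooth in $\theta$. It satisfies $|g_a-g_b|\le\Lambda$ for all cells, and $2D\le\mathcal E_{\rm agr}\le c_*D$.*

The next lemma is the main step. Example 4.1 shows that its constant is sharp.

**Lemma 4.6.** *For every embedding and every $\beta>0$, the map $\Psi_\phi$ is a diffeomorphism of $\mathbb R^{m-1}$, and at every point*
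$$\det\nabla\Psi_\phi\ge1+8\beta^2D.$$

The proof rests on the residuals $R_{ab}=q_aq_b(P_{ab}-F(g_a-g_b))$. They form a skew-symmetric matrix, and optimality of the head makes its row sums vanish. The derivative of the fitted scores with respect to the cell logits then equals $L^{-1}R$ for a graph Laplacian $L$. Its eigenvalues are purely imaginary at every policy, whether or not that policy is a fixed point.

### 4.2 A Finite-Horizon Bound

Theorem 4.2 follows from an explicit estimate, in which "almost every" is replaced by one random perturbation of the initial logits.

**Proposition 4.7.** *Let $\theta_0$ be uniform on an axis-parallel cube of side $2\sigma$, and let $\delta\in(0,1)$. For each $T$, let $Q_T$ be a probability distribution on schedules of length $T$. With probability at least $1-\delta$, for all $T\ge1$ and all schedules,*
$$\sum_{t<T}\mathcal E_t\le\frac{c_*}{\log(1+8\beta^2)}\left[(m-1)\log\Big(1+\frac{\beta\Lambda T}\sigma\Big)+\log\frac{T(T+1)}{\delta\,Q_T(\phi_0,\dots,\phi_{T-1})}\right].$$

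The price of adapting the embedding is thus the description length of the schedule. The bound is polynomial in $m$ and does not depend on the center of the cube.

## 5 The Aggregation Rule of the Loop

We now identify where the policy spends its time. The *maximal lotteries* of a skew-symmetric matrix $W$ are the distributions in
$$\mathrm{ML}(W)=\{\pi:\ (W\pi)_a\le0\text{ for all }a\}.$$
This polytope is nonempty by the minimax theorem. Nash learning targets $\mathrm{ML}(P-\frac12)$, where $\frac12$ is subtracted entrywise.

Throughout this section we assume *no ties*: $\bar p(y,y')\ne\frac12$ for $y\ne y'$. We consider schedules that are eventually equal to some $\phi$. These include every schedule that only refines its embedding, and the trajectories of Remark 4.3. Once the embedding is fixed, tilting does not change the conditional law within a cell, so $P$ and $W$ stay constant. Let $q_t$ be the masses of the cells of $\phi$ under $\mu_t$, and let $\bar q_T=\frac1T\sum_{t<T}q_t$.

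**Theorem 5.1.** *Assume no ties and fix $\beta>0$. For almost every $\mu_0$ and every eventually constant schedule:*

1. $\displaystyle\frac1T\sum_{t<T}\big(1-\max_aq_t(a)\big)=O(1/\log T)$.
2. $\displaystyle\frac1{\beta T}\log q_T(a)=(W\bar q_T)_a+O(1/\log T)$ *for every cell $a$.*
3. $\operatorname{dist}\big(\bar q_T,\mathrm{ML}(W)\big)=O(1/\log T)$.

*The implied constants may depend on $\bar p$, $\beta$, $\mu_0$ and the schedule.*

The proof is in Appendix B. When the agreement cost is small, any two cells with substantial mass are scored according to their own log-odds. One of them then overtakes the other at a steady rate, so mixed policies are short-lived. While one cell $c$ holds nearly all the mass, every other cell is compared almost only with $c$. The fitted reward is then nearly the column of $W$ indexed by $c$.

The next two corollaries hold under the hypotheses of Theorem 5.1.

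**Corollary 5.2.**

1. *The policies $\mu_t$ converge if and only if some cell $w$ is a Condorcet winner, meaning $P_{wa}>\frac12$ for all $a\ne w$. In that case $q_t(a)=e^{-\beta W_{wa}t+o(t)}$ for every $a\neq w$.*
2. *If $\mathrm{ML}(W)=\{\pi\}$, the average excess loss over the first $T$ rounds converges to*
$$\sum_a\pi_a\,\mathbb E\big[\mathrm{KL}(\bar p(y,y')\,\|\,\tfrac12)\mid y,y'\in a\big].$$

The long-run loss is therefore entirely representational. The agreement cost disappears because each round's policy loses its diversity, while the average policy can remain mixed.

**Corollary 5.3.** *Suppose all utilities lie in $[0,B]$ with $B>0$. Let $U_a$ be the utility of cell $a$, averaged over annotators and over the conditional law in the cell. Then*
$$\liminf_{T\to\infty}\sum_a\bar q_T(a)\,U_a\ \ge\ \frac2B\tanh\frac B2\cdot\max_aU_a .$$

For an injective embedding, this bounds the distortion by $\frac B2\coth\frac B2$. Gölz et al. (2025) prove the same constant for Nash learning. They also show that, without a KL constraint and with one comparison per annotator, no rule can guarantee a better constant for all $m$, and that one-shot RLHF does strictly worse.

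Although the two guarantees coincide, the lotteries need not even have the same support.

**Example 5.4.** Take four responses, an injective embedding, and
$$P_{12}=P_{34}=0.6,\qquad P_{13}=0.8,\qquad P_{24}=0.53,\qquad P_{23}=P_{41}=0.52.$$
The unique maximal lottery of the margins is $(5,0,1,15)/21$. The unique maximal lottery of $W$ is approximately $(0.20,\,0.13,\,0,\,0.67)$. The loop thus eliminates $y_3$, which Nash learning keeps. It gives about $13\%$ of its rounds to $y_2$, which Nash learning discards.

**Remark 5.5 (Other losses).** Theorem 5.1 extends to smooth pairwise losses with positive curvature. The log-odds are replaced by the optimal score gap for a single pair, so the loss selects a member of Fishburn's family of maximal lotteries. Appendix D gives the statement and proof.

## 6 Limits of the Bound on a Three-Cycle

We test Theorem 4.2 on Example 4.1 with $h=\frac1{10}$. These preferences arise from three annotators whose utilities are the cyclic shifts of $(2u,u,0)$, for a suitable $u>0$.

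**Proposition 6.1.** *For these preferences and $0<\beta\le1$, the following hold.*

1. *With an injective embedding and uniform $\mu_0$, the total agreement cost is linear in $T$.*
2. *There are a constant $c>0$ and a nonempty open set of initial policies, both independent of $\beta$, from which the injective embedding pays at least $c$ in every round $t\le c/\beta^2$.*
3. *There is an adaptive rule for choosing embeddings whose total agreement cost is linear in $T$ from a nonempty open set of initial policies.*
4. *If the head must be linear in the embedding $\phi=(1,0,-1)$, a nonempty open set of initial policies converges to full-support policies with positive agreement cost.*

Part 1 shows that the null set must be excluded. Part 2 shows that the factor $\beta^{-2}$ in Proposition 4.7 is right up to a logarithm. Running the rule in part 3 for $s$ rounds costs $\Omega(s)$, so the dependence on $s_T$ is also right up to a logarithm. Part 4 shows that the head must be unrestricted. The proof is in Appendix C.

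## 7 Conclusion

Joint embedding–reward updates can raise the agreement cost in a given round. Over time, however, they pay only a logarithmic total from almost every start, plus a logarithmic term for each adaptive change of embedding. Without ties, and once the embedding is fixed, the loop aggregates preferences by the maximal lotteries of the log-odds matrix.

The analysis uses exact population fits and a constant step size. It does not cover finite samples, where rare responses eventually stop being compared. It also leaves open joint training over non-nested families when the chosen embedding changes in a constant fraction of rounds. We do not know whether the growth $\log T$ is attained for a fixed embedding, or whether the rate $1/\log T$ can be made polynomial.

## A Proofs for Section 4

Let $\phi$ have $k$ cells. At the fitted scores, define $k\times k$ matrices $R$ and $L$ by
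$$R_{ab}=q_aq_b\big(P_{ab}-F(g_a-g_b)\big),\qquad (Lv)_a=\sum_bq_aq_bF'(g_a-g_b)(v_a-v_b).$$
The matrix $R$ is skew-symmetric. The matrix $L$ is symmetric and positive semidefinite, and its kernel consists of the constant vectors.

**Proof of Lemma 4.5.** Each $\ell_p$ is strictly convex and tends to infinity in both directions. The loss therefore has a unique minimizer modulo constants. Since $\ell_p'(t)=F(t)-p$, the first-order conditions are
$$\sum_bR_{ab}=0\qquad\text{for every }a.\tag{1}$$
The Hessian is $2L$, which is positive definite modulo constants. As $q$ and $P$ are smooth in $\theta$, the implicit function theorem shows that the minimizer is smooth.

Take two consecutive distinct score values. Let $S$ be the set of cells scoring at least the larger one. Summing (1) over $a\in S$ and using skew-symmetry gives $\sum_{a\in S,\,b\notin S}R_{ab}=0$. Some $a\in S$ and $b\notin S$ therefore satisfy
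$$F(g_a-g_b)\le P_{ab}\le F(M).$$
So the two consecutive values differ by at most $M$, and the scores have range at most $(k-1)M\le\Lambda$.

Pinsker's inequality gives $2D\le\mathcal E_{\rm agr}$. For the upper bound, put $\eta=F(-M)$, $p=P_{ab}\in[\eta,1-\eta]$ and $z=F(g_a-g_b)$. If $|p-z|\le\eta/2$, then $z(1-z)\ge\eta/4$, and
$$\mathrm{KL}(p\|z)\le\frac{(p-z)^2}{z(1-z)}\le\frac4\eta(p-z)^2\le c_*(p-z)^2.$$
If $|p-z|>\eta/2$, then $\mathrm{KL}(p\|z)\le\log(1+e^\Lambda)\le1+\Lambda\le c_*(p-z)^2$. Averaging over pairs completes the proof. ∎

**Proof of Lemma 4.6.** If $k=1$, then $\Psi_\phi$ is the identity and $D=0$. Assume $k\ge2$.

*Reduction to cells.* Let $V$ be the space of functions constant on cells, modulo constants. The map $r_\phi$ takes values in $V$. So $\nabla\Psi_\phi$ preserves $V$ and induces the identity on the quotient by $V$. Its determinant is that of its restriction to $V$.

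*The derivative.* Moving from $\theta$ to $\theta+sv$ with $v\in V$ preserves the conditional law in each cell, and hence preserves $P$. The fitted scores $g(s)$ therefore satisfy
$$\sum_bq_aq_b\,e^{s(v_a+v_b)}\big(P_{ab}-F(g_a(s)-g_b(s))\big)=0.$$
Differentiating at $s=0$ gives $\sum_bR_{ab}(v_a+v_b)=(L\dot g)_a$. The terms in $v_a$ cancel by (1), so
$$L\dot g=Rv.\tag{2}$$

*The determinant.* Put $S=\operatorname{diag}(\sqrt q)$, $\hat L=S^{-1}LS^{-1}$ and $\hat R=S^{-1}RS^{-1}$. Both $\hat L$ and $\hat R$ annihilate $\sqrt q$ and preserve its orthogonal complement. We restrict them to that complement, where $\hat L$ is positive definite. Since $F'\le\frac14$,
$$v^\top Lv\le\frac18\sum_{a,b}q_aq_b(v_a-v_b)^2\le\frac14\|Sv\|^2,$$
so $\hat L\preceq\frac14I$. Also $\|\hat R\|_F^2=\sum_{a,b}R_{ab}^2/(q_aq_b)=D$.

By (2), the restriction of $\nabla r_\phi$ to $V$ is similar to $\hat L^{-1}\hat R$. It is therefore similar to the skew-symmetric operator $K=\hat L^{-1/2}\hat R\hat L^{-1/2}$. From $\hat R=\hat L^{1/2}K\hat L^{1/2}$ we get $\|K\|_F^2\ge16D$. If the nonzero eigenvalues of $K$ are $\pm i\lambda_j$, then
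$$\det\nabla\Psi_\phi=\prod_j(1+\beta^2\lambda_j^2)\ge1+\frac{\beta^2}2\|K\|_F^2\ge1+8\beta^2D.$$

*Invertibility.* Lemma 4.5 gives $\|\Psi_\phi(\theta)-\theta\|_\infty\le\beta\Lambda$, so $\Psi_\phi$ is proper. Hadamard's theorem states that a proper $C^1$ self-map of Euclidean space with nowhere vanishing Jacobian is a diffeomorphism (Gordon, 1972). ∎

**Proof of Proposition 4.7.** Fix a schedule $w=(\phi_0,\dots,\phi_{T-1})$. Let $J_w$ be the Jacobian determinant of $\Psi_{\phi_{T-1}}\circ\dots\circ\Psi_{\phi_0}$. This composition is a diffeomorphism, and it maps the initial cube into a cube of side $2(\sigma+\beta\Lambda T)$. The change of variables formula gives
$$\mathbb E\,J_w(\theta_0)\le(1+\beta\Lambda T/\sigma)^{m-1}.$$
By Markov's inequality, the bound
$$J_w(\theta_0)\le(1+\beta\Lambda T/\sigma)^{m-1}\,\frac{T(T+1)}{\delta\,Q_T(w)}\tag{3}$$
fails with probability at most $\delta Q_T(w)/(T(T+1))$. It is vacuous if $Q_T(w)=0$. These probabilities sum to $\delta$ over all $w$ and $T$.

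In the other direction, the chain rule and Lemma 4.6 give
$$\log J_w(\theta_0)\ge\sum_{t<T}\log(1+8\beta^2D_t)\ge\log(1+8\beta^2)\sum_{t<T}D_t.$$
The last step uses concavity and $0\le D_t\le1$. Combining this with (3) and $\mathcal E_t\le c_*D_t$ proves the claim. ∎

**Proof of Theorem 4.2.** Cover $\mathbb R^{m-1}$ by countably many cubes with $\sigma=1$, and apply Proposition 4.7 with $\delta=\frac12,\frac13,\dots$. Almost every $\theta_0$ then satisfies its conclusion for some $\delta>0$.

For part 1, let $Q_T$ be the point mass on the given schedule. The bracket in Proposition 4.7 is $(m+1)\log T+O(1)$.

For part 2, let $Q_T$ draw $s$ uniformly from $\{0,\dots,T-1\}$ and then draw a uniform schedule with exactly $s$ changes. There are at most $m^m$ partitions, so there are at most $\binom Ts m^{m(s+1)}$ such schedules. Hence
$$\log\frac1{Q_T(w)}\le\log T+s_T\log\frac{eT}{s_T}+(s_T+1)\,m\log m,$$
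which gives the stated bound. ∎

## B Proofs for Section 5

**Proof of Theorem 5.1.** For distinct cells $a,b$, the equality $P_{ab}=\frac12$ means
$$\sum_{y\in a,\,y'\in b}\mu(y)\mu(y')\big(\bar p(y,y')-\tfrac12\big)=0.$$
Without ties in $\bar p$, the left side is a nonzero homogeneous polynomial. It therefore vanishes on a null set of policies, and preimages of this set under the updates are null by Lemma 4.6.

There are countably many eventually constant schedules. So for almost every $\mu_0$, every such schedule has $W_{ab}\neq0$ for $a\ne b$. By Theorem 4.2 and Lemma 4.5, it also satisfies
$$\sum_{t<T}D_t=O(\log T).\tag{4}$$
Discarding finitely many rounds changes the averages by $O(1/T)$, so we assume the embedding is constant from the start. Let it have $k$ cells, and write $g_t$ for the scores in round $t$.

Put $\kappa=F'(\Lambda)$. Both $W_{ab}$ and $g_t(a)-g_t(b)$ lie in $[-\Lambda,\Lambda]$, so
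$$\kappa\,\big|W_{ab}-g_t(a)+g_t(b)\big|\le\big|P_{ab}-F(g_t(a)-g_t(b))\big|\le1.\tag{5}$$

**(1)** Fix cells with $W_{ab}>0$, and set
$$v_t=q_t(a)q_t(b),\qquad x_t=\log\frac{q_t(a)}{q_t(b)}.$$
Then $v_t\le e^{-|x_t|}$ and $x_{t+1}-x_t=\beta(g_t(a)-g_t(b))$. Lemma 4.5 gives $|\log v_{t+1}-\log v_t|\le2\beta\Lambda$. Call round $t$ *slow* if $g_t(a)-g_t(b)<W_{ab}/2$. By (5), a slow round has $D_t\ge\kappa^2W_{ab}^2v_t/4$.

For large $T$, put $N=\lfloor\log T/(16\beta\Lambda)\rfloor$. Split the first $T$ rounds into $\lceil T/N\rceil$ consecutive blocks of length at most $N$. Within a block, $v_t$ varies by a factor of at most $T^{1/8}$. We bound $\sum_tv_t$ over three kinds of block.

- Blocks on which $v_t\le T^{-1/8}$ throughout contribute at most $T^{7/8}$ in total.
- Any other block has $v_t\ge T^{-1/4}$ throughout. By (4), only $O(T^{1/4}\log T)$ of these contain a slow round. Together they contribute $O(T^{1/4}\log^2T)$.
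- In a block with no slow round, $x_t$ increases by at least $\beta W_{ab}/2$ per round. The block contributes at most $\sum_te^{-|x_t|}\le2/(1-e^{-\beta W_{ab}/2})$. There are $O(T/\log T)$ blocks.

Thus $\sum_{t<T}v_t=O(T/\log T)$. Part 1 follows by summing over pairs, because
$$\epsilon_t:=1-\max_aq_t(a)\le1-\sum_aq_t(a)^2=\sum_{a\ne b}q_t(a)q_t(b).$$

**(2)** Fix a round and drop its index. Let $c$ be a cell of largest mass, so that $q_c=1-\epsilon\ge1/k$. For any cell $a$, dividing (1) by $q_a$ gives
$$\sum_bq_b\big(P_{ab}-F(g_a-g_b)\big)=0.$$
The terms with $b\ne c$ have total absolute value at most $\epsilon$. Hence (5) yields
$$|g_a-g_c-W_{ac}|\le k\epsilon/\kappa.$$
This bound holds however small $q_a$ is. We also have $|W_{ac}-(Wq)_a|\le2M\epsilon$.

The normalizer $Z=\sum_bq_be^{\beta(g_b-g_c)}$ satisfies $Z\ge1/k$ and $|Z-1|\le\epsilon e^{\beta\Lambda}$. So $|\log Z|\le k\epsilon e^{\beta\Lambda}$. The round changes $\log q_a$ by $\beta(g_a-g_c)-\log Z$, and therefore
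$$\log q_{t+1}(a)-\log q_t(a)=\beta(Wq_t)_a+O(\epsilon_t),$$
uniformly in $t$. Summing over $t<T$ and using part 1 proves part 2.

**(3)** Since $\log q_T(a)\le0$, part 2 gives $(W\bar q_T)_a\le O(1/\log T)$ for all $a$. Hoffman (1952) shows that the distance from a point to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Applying this to $\mathrm{ML}(W)$ proves part 3. ∎

**Proof of Corollary 5.2.** If $w$ is a Condorcet winner, the condition $(W\pi)_w\le0$ forces $\pi$ to be the point mass at $w$. Parts 2 and 3 of Theorem 5.1 then give $t^{-1}\log q_t(a)\to-\beta W_{wa}$. The conditional law in $w$ is eventually constant, so $\mu_t$ converges.

Conversely, suppose $q_t$ converges. Its limit is a point mass at some cell $w$ by part 1, and it lies in $\mathrm{ML}(W)$ by part 3. Thus $W_{aw}\le0$ for all $a$. The inequality is strict for $a\ne w$ because $P$ has no ties.

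For the second claim, once the embedding is fixed we have $\mathcal E_{\rm emb}=\sum_{a,b}q_t(a)q_t(b)\gamma_{ab}$, with constants
$$\gamma_{ab}=\mathbb E\big[\mathrm{KL}(\bar p\|P_{ab})\mid y\in a,\ y'\in b\big].$$
This equals $\sum_aq_t(a)\gamma_{aa}+O(\epsilon_t)$, and $P_{aa}=\frac12$. Now average over $t$ and apply Theorems 4.2 and 5.1. ∎

**Proof of Corollary 5.3.** Put $\chi=\frac2B\tanh\frac B2\le1$. Concavity of $F$ on $[0,B]$ gives $F(t)\ge\frac12+\chi t/4$ there. Define $G(t)=F(t)$ for $t\ge0$ and $G(t)=\frac12+t/4$ for $t<0$. Then $G$ is concave and $G\le F$.

We claim that $F(u-u')\le G(u-\chi u')$ for all $u,u'\in[0,B]$. If $u\ge\chi u'$, this follows from monotonicity of $F$. Otherwise $0<u'-u\le B$, and
$$F(u-u')\le\tfrac12-\tfrac\chi4(u'-u)\le\tfrac12+\tfrac14(u-\chi u')=G(u-\chi u').$$
Average the claim over annotators and over responses in cells $a$ and $b$. Jensen's inequality gives $P_{ab}\le G(U_a-\chi U_b)\le F(U_a-\chi U_b)$, that is,
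$$W_{ab}\le U_a-\chi U_b.$$
Every $\pi\in\mathrm{ML}(W)$ therefore satisfies $0\le\sum_a\pi_aW_{ab}\le\sum_a\pi_aU_a-\chi U_b$ for all $b$. Part 3 of Theorem 5.1 finishes the proof. ∎

**Verification of Example 5.4.** Let $X$ be either $W$ or $P-\frac12$, and put
$$\xi=X_{12}X_{34}-X_{13}X_{24}-X_{23}X_{41}.$$
Direct multiplication gives
$$X\,(X_{24},X_{41},0,X_{12})^\top=(0,0,\xi,0)^\top,\qquad X\,(X_{34},0,X_{41},X_{13})^\top=(0,-\xi,0,0)^\top.$$
For $W$ we have $\xi\approx-0.0086$, so the first vector normalizes to a maximal lottery $\pi$. For the margins we have $\xi=0.0006$, so the second does.

Any other maximal lottery $\pi'$ satisfies $\pi'^\top X\pi=-\pi^\top X\pi'\ge0$. It is therefore supported on the same three-cycle, where the maximal lottery is unique. Finally, $(W\pi)_3<0$, so $y_3$ is eliminated exponentially fast by part 2 of Theorem 5.1. ∎

## C Proofs for Section 6

The three annotators induce the cyclic win probability $(2F(u)+F(-2u))/3$. This tends to $\frac12$ as $u\to0$ and to $\frac23$ as $u\to\infty$, so it equals $\frac35$ for some $u$.

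**Proof of Proposition 6.1.** Represent logits and rewards in the plane $\mathbf 1^\perp\subset\mathbb R^3$ with its Euclidean norm. Let $r$ be the fitted reward for the injective embedding.

On this plane, the matrix $\bar p-\frac12$ acts as $\sqrt3\,hJ$ for a quarter turn $J$. At $\theta=0$ we have $r=0$, $L=\frac1{12}I$ and $R=\frac19(\bar p-\frac12)$. So (2) gives
$$r(\theta)=\omega J\theta+O(|\theta|^2),\qquad\omega=4h/\sqrt3<\tfrac14.$$
For small $\rho>0$, on the disc $|\theta|\le2\rho$ we have $|r(\theta)|\le|\theta|$, and the agreement cost is bounded below by a positive constant.

**(1)** The point $\theta=0$ is fixed and has positive agreement cost.

**(2)** By the proof of Lemma 4.6, $\nabla r$ has trace zero everywhere. Hence $r=J\nabla H$ for a smooth function $H(\theta)=\frac\omega2|\theta|^2+O(|\theta|^3)$. Shrink $\rho$ so that $\frac\omega4|\theta|^2\le H(\theta)\le\omega|\theta|^2$ on the disc.

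Since $\langle\nabla H,r\rangle=0$, Taylor's theorem gives
$$H(\theta+\beta r(\theta))\le(1+C\beta^2)H(\theta)\qquad\text{for }|\theta|\le\rho,$$
with $C$ independent of $\beta\le1$. By induction, $|\theta_0|<\rho/4$ implies $|\theta_t|\le\rho$ as long as $(1+C\beta^2)^t\le4$. This covers all $t\le(\log4)/(C\beta^2)$.

**(3)** Consider the embedding that separates $y_i$ from the other two responses. With indices modulo 3, its score gap is
$$F^{-1}\Big(\tfrac12+h\tanh\tfrac{\theta_{i+1}-\theta_{i-1}}2\Big)=2h(\theta_{i+1}-\theta_{i-1})+O(|\theta|^2).$$
Its fitted reward is thus $r^{(i)}(\theta)=\omega\langle e_i,J\theta\rangle e_i+O(|\theta|^2)$. Here $e_i$ is the normalized projection of the $i$th coordinate vector onto the plane. If $\alpha_i$ is the oriented angle from $\theta$ to $e_i$, then
$$\frac{|\theta+\beta r^{(i)}(\theta)|^2}{|\theta|^2}\le1+\beta\omega\sin2\alpha_i+\beta^2\omega^2+O(|\theta|).$$
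The three angles $2\alpha_i$ are equally spaced, so one has $\sin2\alpha_i\le-\frac12$. Recall that $\beta\omega<\frac14$. After shrinking $\rho$, there is therefore $\lambda<1$ such that, at every point of the disc, one of these embeddings multiplies $|\theta|$ by at most $\lambda$.

Use that embedding when $|\theta|>\rho$, and the injective one otherwise. A trajectory starting in $|\theta|<\rho$ stays in the disc. It uses the injective embedding at bounded intervals, and pays a cost bounded away from zero each time.

**(4)** Write $\mu\propto(e^s,z,e^{-s})$ and $r=w\phi$. A round preserves $z$ and maps $s$ to $s+\beta w$. The optimal $w$ solves
$$z\cosh(s)\,\big(\tfrac12+h-F(w)\big)+\big(\tfrac12-h-F(2w)\big)=0.$$
For $0<z<1$, let $s_*<0$ solve $z\cosh s_*=1$. At this point $w=0$, and implicit differentiation gives
$$\frac{\partial w}{\partial s}=-\frac43h\sqrt{1-z^2}.$$
So $s_*$ is an attracting fixed point, uniformly for $z$ in a compact subinterval of $(0,1)$. The union of the basins contains an open set of policies. Each limit has full support and constant reward, so its agreement cost is positive. ∎

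## D Extension to Other Pairwise Losses

Let $f:\mathbb R\to\mathbb R$ be smooth with $f''>0$ and $f'(0)<0$. Replace the cross-entropy by
$$\ell_p(t)=pf(t)+(1-p)f(-t),$$
and suppose that $\ell_p$ has a minimizer $\tau(p)$ for every $p\in(0,1)$.

**Theorem D.1.** *For this loss, Theorem 5.1 holds with $W_{ab}=\tau(P_{ab})$.*

**Proof.** The identity $\ell_{1-p}(-t)=\ell_p(t)$ shows that $W$ and $R_{ab}=-q_aq_b\,\ell'_{P_{ab}}(g_a-g_b)$ are skew-symmetric. Since $\ell_p'(0)=(2p-1)f'(0)$, the function $\tau$ vanishes only at $\frac12$. It is continuous by the implicit function theorem, so we may choose $M\ge1$ to bound $|\tau|$ on $[\min\bar p,\max\bar p]$.

Each $\ell_p$ is strictly convex and has a minimizer, so it tends to infinity in both directions. Existence, smoothness and (1) follow as in Lemma 4.5. So does the range bound $\Lambda=(m-1)M$, because $R_{ab}\ge0$ implies $g_a-g_b\le\tau(P_{ab})$.

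On $[-\Lambda,\Lambda]$ we have $\kappa\le\ell_p''\le\kappa'$ for positive constants independent of $p$. Define $L$ with $\ell''_{P_{ab}}$ in place of $F'$, and put
$$D=\sum_{a,b}q_aq_b\,\ell'_{P_{ab}}(g_a-g_b)^2.$$
Equation (2) is unchanged, and now $\hat L\preceq\kappa'I$. The proof of Lemma 4.6 shows that the update is a diffeomorphism with Jacobian at least $1+\beta^2D/(2\kappa'^2)$. Since $D$ is bounded, the proof of Proposition 4.7 gives (4).

Finally, (5) is replaced by
$$\kappa\,|W_{ab}-g_a+g_b|\le\big|\ell'_{P_{ab}}(g_a-g_b)\big|\le2\kappa'\Lambda.$$
The proof of Theorem 5.1 uses no other property of the loss, so it applies with these constants. ∎

The squared loss $f(t)=(1-t)^2$ gives $\tau(p)=2p-1$, and recovers multiplicative weights and the usual maximal lottery. The exponential loss $f(t)=e^{-t}$ gives half the log-odds, and hence the same lotteries as cross-entropy.
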